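# On the Reach of Example-Based Abductive Explanations over Independent Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

An abductive explanation is *$k$-anchored* when it covers $k$ reference instances known to the explainee. We bound the set of predictions that can be explained in this way. We assume that the attributes are independent and discretized into cells of probability at least $\alpha$, and that $N$ references are drawn from the data distribution independently of the classifier. We prove that for every binary classifier there is a decision tree of depth
$$(k\log N/\varepsilon)^{O\left(1+\log(1/\alpha)/\log(k+1)\right)}$$
such that, with probability at least $1-\varepsilon$, a random instance either has no $k$-anchored explanation or receives the same class from the tree as from the classifier. The depth depends neither on the number of attributes nor on the size of the classifier, and the result holds already for a single anchor. A family of random forests shows that the exponent is optimal up to an absolute constant factor, for every $k$ and $\alpha$.

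## 1 Introduction

Post-hoc explanation promises that an opaque model can be kept for its accuracy while its predictions are justified one at a time. This promise has been disputed. Rudin [2019] argues that high-stakes decisions should be left to models that are interpretable by design. Günther *et al.* [2025] put forward the informal conjecture that a model has useful local explanations everywhere only if it is simple to begin with.

Example-based abductive explanations [Audemard *et al.*, 2024] offer a precise setting for this debate. An abductive explanation is a conjunction of characteristics of the instance that forces the prediction [Ignatiev *et al.*, 2019]. It is *$k$-anchored* if it also covers $k$ reference instances supplied by the explainee. Audemard *et al.* introduced these explanations for models that are not interpretable by design. They proved that deciding whether one exists is $\Sigma_2^p$-complete for random forests, and gave an algorithm to compute them. In their experiments, the share of instances having even one anchor varies widely between datasets.

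This leaves a basic question open: *which predictions have an anchored explanation at all?* One anchor seems a very weak requirement, since the explanation may be as long as needed. Over $n$ uniformly distributed bits, it may use about $n/2$ literals and cover an exponentially small part of the instance space.

We show that this requirement is nevertheless very restrictive. Suppose that the attributes are independent, that no cell of an attribute has probability below $\alpha$, and that the $N$ references are sampled independently of the classifier. For fixed $\alpha$, *a single decision tree of depth polylogarithmic in $N$ then reproduces the predictions having one anchor*, up to a fixed, arbitrarily small probability of error (Proposition 1). Nothing is assumed about the classifier, and in particular we do not assume that most of its predictions are anchored.

We also determine how the exponent of $\log N$ depends on $k$ and $\alpha$: it is $\Theta(1+\log(1/\alpha)/\log(k+1))$, and the lower bound is attained by random forests (Proposition 6). As a consequence, for fixed $k$ and $\alpha$, a classifier that treats its $n$ attributes symmetrically needs $\exp(n^{\Omega(1)})$ references before each class contains a constant mass of anchored instances (Proposition 3).

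The proof first attaches to an anchored instance a short list of attributes, called its core, which can be much shorter than any of its explanations. It then shows that the cores of the two classes must often meet, and builds the tree by querying attributes that occur often in cores. Complete proofs are gathered in the appendix.

## 2 Preliminaries

We consider $n$ attributes, which may be Boolean, categorical or numerical, and a finite set $X$ of Boolean conditions, each bearing on one attribute. Two values of attribute $i$ are in the same *cell* if they satisfy the same conditions. Let $\Omega_i$ be the set of cells of attribute $i$. An *instance* is an element of $\Omega=\Omega_1\times\dots\times\Omega_n$. This corresponds to the domain theory that links the conditions bearing on a common attribute. A *binary classifier* is any mapping $f:\Omega\to\{0,1\}$.

A *term* is a conjunction of literals over $X$. It *covers* the instances that satisfy it, and these form a Cartesian product of subsets of the $\Omega_i$.

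**Definition 1.** *An* abductive explanation *for $x$ given $f$ is a term that covers $x$ and covers only instances $x'$ with $f(x')=f(x)$.*

**Definition 2.** *Let $0<\alpha\le 1/2$. A distribution $\mu$ on $\Omega$ is an* $\alpha$-product distribution *if $\mu=\mu_1\otimes\dots\otimes\mu_n$ and $\mu_i(c)\ge\alpha$ for every $i$ and every $c\in\Omega_i$.*

Uniform bits give $\alpha=1/2$. Independent continuous attributes give $\alpha=1/q$ when thresholds are restricted to the boundaries of $q$ equiprobable bins.

A *decision tree* queries an attribute at each internal node and branches on its cell. Its *depth* is the largest number of queries on a path. Rewriting it as a binary tree over $X$ multiplies the depth by at most $1/\alpha$, which affects only the constant in our main bound. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$.

## 3 Anchored Predictions

**Anchored instances** The references form a list $R=(z^1,\dots,z^N)$ of instances, counted with repetitions.

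**Definition 3.** *An instance $x$ is* $k$-anchored in $R$ *given $f$ if some abductive explanation for $x$ given $f$ covers at least $k$ entries of $R$.*

In [Audemard *et al.*, 2024], the references carry labels, and the explanation must cover $k$ references labelled $f(x)$ and none with the other label. That requirement implies ours, so our main result holds for any labelling. The two notions agree when the references are distinct and labelled by $f$.

**Example 1.** *Let $f=(x_1\wedge x_2)\vee(x_3\wedge x_4)$, $x=(0,1,0,0)$, $z^1=(0,0,1,0)$ and $z^2=(1,0,0,0)$. All three instances are negative. The explanation $\overline{x_1}\wedge\overline{x_4}$ covers $z^1$, so $x$ is 1-anchored. Any term covering $x$ and $z^2$ also covers the positive instance $(1,1,0,0)$, so $x$ is not 2-anchored.*

**Anchored predictions are made by a shallow tree** Throughout the paper, we put
$$\chi=1+\frac{\log(1/\alpha)}{\log(k+1)}.$$

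**Proposition 1 (main result).** *There is an absolute constant $C$ with the following property. Let $\mu$ be an $\alpha$-product distribution, $f$ a binary classifier, $k\ge1$, $N\ge2$ and $0<\varepsilon\le1/2$. There is a decision tree $T$ of depth at most*
$$D=\left(\frac{k\log N}{\varepsilon}\right)^{C\chi}$$
*such that, when $x$ and the $N$ entries of $R$ are drawn independently from $\mu$,*
$$\Pr\big[\,x\text{ is $k$-anchored in $R$ given $f$, and } T(x)\ne f(x)\,\big]\le\varepsilon .$$

The tree does not depend on $R$. Three consequences follow directly.

- For any target concept, the probability that a prediction of $f$ is both correct and $k$-anchored is at most $\varepsilon$ plus the accuracy of the best tree of depth $D$.
- The conclusion holds if the references are picked from a random pool of size $N$ after looking at $f$ and $x$.
- If $k\ge k_0=\lceil(\log N)/\varepsilon\rceil$, applying the result to $k_0$ gives depth $(\log N/(\alpha\varepsilon))^{O(1)}$, with an absolute exponent.

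Conversely, shallow trees need few references.

**Proposition 2.** *Let $\mu$ be an $\alpha$-product distribution and $T$ a decision tree of depth $d$. If $R$ consists of at least $k\lceil\alpha^{-d}\ln(k/\varepsilon)\rceil$ independent draws from $\mu$, then each instance is $k$-anchored in $R$ given $T$ with probability at least $1-\varepsilon$.*

Fix $k$, $\alpha$ and $\varepsilon$. Up to a constant factor in the error, Propositions 1 and 2 make the following two properties of a family of classifiers equivalent: being close to classifiers whose instances are mostly anchored by $2^{\mathrm{polylog}(n)}$ random references, and being close to decision trees of depth $\mathrm{polylog}(n)$.

**Symmetric classifiers** Call $(f,\mu)$ *symmetric* if all attributes have the same conditions and the same distribution, and $f$ is invariant under a transitive group of permutations of the attributes.

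**Proposition 3.** *In the setting of Proposition 1, if $(f,\mu)$ is symmetric, then*
$$\min_{c\in\{0,1\}}\Pr[\,x\text{ is $k$-anchored in $R$ and }f(x)=c\,]\le\varepsilon+D/\sqrt n .$$

For fixed $k,\alpha,\varepsilon$, both probabilities can therefore reach $2\varepsilon$ only if $N\ge\exp(n^{\Omega(1)})$.

## 4 Building the Decision Tree

We keep the setting of Proposition 1 and fix an error parameter $0<\eta\le1/2$.

**Boxes** Let $y=(y^1,\dots,y^k)$ be a tuple of instances. A *slot* is a pair $(j,i)\in[k]\times[n]$, and $i$ is its attribute. For a set $S$ of slots, let
$$\mathrm{Box}(x,y,S)=\prod_{i=1}^n\Big(\{x_i\}\cup\{y_i^j:(j,i)\in S\}\Big).$$
Let $\mathcal D(x,y)$ be the family of sets $S$ such that $f$ is constant on this box. This family is closed under taking subsets. If an abductive explanation for $x$ covers $y^1,\dots,y^k$, then the set of all slots belongs to $\mathcal D(x,y)$.

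Put $\delta=\eta N^{-k}$. Call $x$ *good* if the set of all slots belongs to $\mathcal D(x,y)$ with probability at least $\delta$ over $y\sim\mu^k$. A union bound over the choices of $k$ entries of $R$ gives
$$\Pr[\,x\text{ is $k$-anchored in $R$ and not good}\,]\le\eta. \tag{1}$$

**Cores** For a good instance, $f$ is constant on the full box with a probability that may be as small as $\delta$. This probability becomes close to 1 if we drop half of the slots at random and also freeze a few attributes. For $G\subseteq[n]$, let $S-G$ be the set of slots of $S$ whose attribute is not in $G$.

**Proposition 4.** *There is an absolute constant $C_0$ with the following property. Let $L=\ln(\delta^{-4}\eta^{-3})$ and $K=(L/\eta)^{C_0}$. One can assign to each pair $(x,y)$ a set $G(x,y)$ of at most $K$ attributes so that, for every good $x$,*
$$\Pr[\,S-G(x,y)\in\mathcal D(x,y)\,]\ge1-2\eta,$$
*where $y\sim\mu^k$ and $S$ is an independent, uniformly random set of slots.*

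We call $G(x,y)$ the *core* of $(x,y)$. Its attributes need not suffice to explain the prediction.

**Example 2** (Example 1 cont'd)**.** *Take $k=1$ and $y=z^2$. Once attribute 1 is frozen, $f$ is constant on the box for every $S$. So $\{1\}$ can serve as a core, although $\overline{x_1}$ is not an abductive explanation for $x$.*

**When a node can become a leaf** A node of a decision tree fixes the cells of a set $J$ of attributes. Let $\nu$ be $\mu$ conditioned on these cells. The next proposition says that if no remaining attribute occurs often in cores, then one class has few good instances at the node.

**Proposition 5.** *Let $0<\tau\le1$. Suppose that $\Pr[i\in G(x,y)]\le\tau$ for all $i\notin J$, where $x\sim\nu$ and $y\sim\mu^k$ are independent. Let $\beta_c=\nu(\{x: x\text{ is good and }f(x)=c\})$. Then*
$$(\beta_0\beta_1)^4\le4\eta+K\tau^{1/(160\chi)}.$$

The proof couples two pairs $(x,y)$ and $(x',y')$ so that the values of each instance are hidden among the references of the other. Their boxes then intersect, unless the two cores share an attribute outside $J$. As $k$ grows, the two pairs become less correlated, which explains the term $\log(k+1)$ in $\chi$.

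**The tree** At each node, we query a remaining attribute that belongs to the core with conditional probability greater than $\tau$. If there is none, the node becomes a leaf, labelled by a class $c$ that maximizes $\beta_c$. Cores have at most $K$ elements, so the expected number of queries is at most $K/\tau$. Cutting the few long paths yields Proposition 1.

## 5 Optimality for Random Forests

**A matching lower bound** Enlarging Example 1 gives the tribes functions of Ben-Or and Linial [1985]. Let $q\ge2$ and $b\ge1$ be integers. Take $q^b$ disjoint blocks of $b$ independent Boolean attributes, each equal to 1 with probability $1/q$. Let $f_b(x)=1$ if some block contains only ones. This classifier is a random forest: it is the majority vote of one tree per block and $q^b-1$ trees that always return 1.

**Proposition 6.** *Fix $q\ge2$, $k\ge1$ and $0<\varepsilon\le1/2$, and let $\lambda=q\big(1-(1-1/q)^{k+1}\big)$. There are integers $N_b\to\infty$ with $\log N_b=O(\lambda^b)$ such that:*

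1. *with $N_b$ independent random references, a random instance is $k$-anchored given $f_b$ with probability at least $1-\varepsilon$;*
2. *every decision tree of depth at most $q^b/2$ disagrees with $f_b$ with probability at least $1/8$.*

When $\varepsilon<1/16$, a tree satisfying the conclusion of Proposition 1 disagrees with $f_b$ with probability at most $2\varepsilon<1/8$. Its depth is therefore $\Omega\big((\log N_b)^{\log q/\log\lambda}\big)$.

Given $\alpha$, take $q=\lfloor1/\alpha\rfloor$. Since $1<\lambda\le\min(q,k+1)$ and $1/\alpha\le q^2$, we have
$$\frac{\log q}{\log\lambda}\ge\max\left(1,\frac{\log q}{\log(k+1)}\right)\ge\frac\chi3 .$$
Thus the exponent in Proposition 1 is optimal up to an absolute constant factor. For uniform bits and one anchor, it is at least $1/\log(3/2)>1.7$, so depth $O(\log N)$ does not suffice.

**The two independence assumptions** Independence of the attributes cannot be dropped. For even $n\ge4$, draw $x$ uniformly among the $n$ unit vectors and their complements, and let $f(x)$ be the parity of the exceptional position. Each attribute is a uniform bit. With $O(n\log(1/\varepsilon))$ references, $x$ itself occurs in $R$ with probability at least $1-\varepsilon$. Yet a tree of depth at most $n/4$ errs with probability at least $1/4$, because each of its two constant-answer paths misses at least $n/4$ positions of each parity.

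Independence of $f$ from $R$ cannot be dropped either. Over uniform bits, let $f(x)=1$ when $x$ is closer to $z^1$ than to $z^2$ in Hamming distance. Moving $x$ towards the reference of its class preserves that class, so every instance is 1-anchored. Yet $f$ is a majority vote on about $n/2$ bits, which trees of depth $o(n)$ do not approximate. In particular, Proposition 1 does not apply when the references come from the training set, as they do in the experiments of [Audemard *et al.*, 2024].

## 6 Other Related Work

The closest earlier result is Smyth's theorem [2002], which turns short certificates for most inputs into a shallow approximating tree. Blanc *et al.* [2021] derive from it that, over uniform bits, average explanation size $w$ gives depth $O(w^2/\varepsilon^9)$ for error $\varepsilon$. An explanation of size $w$ is likely to be anchored once $N$ is a large multiple of $2^w$, so Proposition 1 recovers this polynomial relationship, with a larger exponent. Our hypothesis is much weaker. For instance, take the conjunction of one attribute with $m$ disjoint clauses of size $\lceil10\log m\rceil$. A constant number of references anchors most instances, although positive instances have no explanation shorter than $m$.

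Over uniform bits with $k=1$, a good instance has at most $\log(1/\delta)$ sensitive attributes. If every instance is good, the sensitivity theorem [Huang, 2019] gives a shallow tree. That route fails on average, since tribes functions have logarithmic average sensitivity and need nearly linear depth. Eldan *et al.* [2023] show that balanced functions with small influences stay non-constant under random restrictions. Their failure probability is polynomial in the largest influence, so a union bound handles only polynomially many references. Proposition 3 reaches $\exp(n^{\Omega(1)})$ by using both classes at once.

Günther *et al.* [2025] formalize their conjecture by asking whether an explanation narrows down a class of possible models. In their framework, perfectly precise rules are informative even for arbitrarily deep trees. Our result concerns exactly such rules, and gives a quantitative version of the conjecture for those that must cover an example. The rules called anchors by Ribeiro *et al.* [2018] are a different notion: they may be imprecise and involve no reference instances.

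Our tools come from the analysis of Boolean functions [O'Donnell, 2014]. Lemmas 2 and 3 are elementary forms of hypercontractivity [Bonami, 1970] and reverse hypercontractivity [Borell, 1982; Mossel *et al.*, 2013]. Hypercontractivity for partly revealed inputs also appears in [Eldan *et al.*, 2023]. Lemma 4 is a sharp-threshold statement for rare events, of the kind studied in [Kahn and Kalai, 2007; Keevash *et al.*, 2021]. We prove the form we need by applying the Margulis–Russo formula and the method of [Kahn *et al.*, 1988; Friedgut, 1998] to an extremal function.

## 7 Conclusion and Perspectives

Under an $\alpha$-product distribution, with references independent of the classifier, a shallow decision tree accounts for almost all the predictions that anchored explanations can justify. The exponent of $\log N$ in its depth is $\Theta(\chi)$ in the worst case. In this setting, the predictions on which an opaque model departs from that tree almost never have an anchored explanation, whatever algorithm is used to search for one.

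Several questions remain. Our constant $C$ is large, and the exact exponent is unknown. Our construction is also not efficient. There is a partial remedy over uniform bits when a random instance is anchored with probability at least $1-\varepsilon$: Proposition 1 then supplies the hypothesis of the method of [Blanc *et al.*, 2021, Section 4], which evaluates an $O(\varepsilon)$-accurate shallow surrogate from queries to $f$ in time polynomial in $n$, $D$ and $1/\varepsilon$. Finally, it would be useful to know which forms of weak dependence between attributes preserve the result.

## Appendix: Proofs

All random variables take finitely many values, and $\|W\|_r=(\mathbb E|W|^r)^{1/r}$.

### A.1 Three inequalities

**Lemma 1.** *Let $r\ge2$ and $B\ge1$. If $0\le W\le B\,\mathbb EW$, then*
$$\|W\|_r^2\le(\mathbb EW)^2+(r-1)B^{r-2}\operatorname{Var}W.$$

*Proof.* By scaling, assume $\mathbb EW=1$. Taylor's formula on $[0,B]$ gives
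$$W^r\le1+r(W-1)+\tfrac12r(r-1)B^{r-2}(W-1)^2.$$
Take expectations and use $1+rv/2\le(1+v)^{r/2}$ for $v\ge0$. ∎

**Lemma 2.** *Let $(A_i,A_i')$, $i\in[m]$, be independent pairs of random variables. Suppose that, for each $i$ and each function $u\ge0$, the variable $W=\mathbb E[u(A_i)\mid A_i']$ satisfies*
$$W\le B\,\mathbb EW\qquad\text{and}\qquad\operatorname{Var}W\le\kappa\operatorname{Var}u(A_i).$$
*If $r\ge2$ and $(r-1)B^{r-2}\kappa\le1$, then $\|\mathbb E[u(A)\mid A']\|_r\le\|u(A)\|_2$ for every function $u\ge0$ of $A=(A_1,\dots,A_m)$.*

*Proof.* The case $m=1$ follows from Lemma 1. For $m>1$, let $P$ and $Q$ be the conditional expectation operators for the first coordinate and for the remaining ones. Then
$$\|PQu\|_r^2\le\big\|\mathbb E_{A_1}\big[(Qu)(A_1,\cdot)^2\big]\big\|_{r/2}\le\mathbb E_{A_1}\big\|(Qu)(A_1,\cdot)\big\|_r^2\le\|u\|_2^2,$$
by the case $m=1$, Minkowski's inequality and induction, in this order. ∎

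**Lemma 3.** *Let $\pi$ be a product distribution and $0\le\rho\le3/5$. Draw $a\sim\pi$. Obtain $a'$ by keeping each coordinate of $a$ independently with probability $\rho$ and resampling it otherwise. For all sets $U,U'$,*
$$\Pr[a\in U,\ a'\in U']\ge(\pi(U)\pi(U'))^4.$$

*Proof.* We show that $\mathbb E[g(a)^4h(a')^4]\ge(\mathbb Eg)^4(\mathbb Eh)^4$ for all $g,h\ge0$. By integrating one coordinate at a time, it suffices to treat a single coordinate.

We may assume $\mathbb Eg=\mathbb Eh=1$. Put $V=\operatorname{Var}g+\operatorname{Var}h$. Since $v^4\ge1+4(v-1)$,
$$\mathbb E(gh)^4\ge1+4\operatorname{Cov}(g,h)\ge1-2V.$$
Jensen's inequality for the probability measure $g\,d\pi$ gives $\mathbb Eg^4\ge(\mathbb Eg^2)^3\ge1+3\operatorname{Var}g$, and likewise for $h$. Hence
$$\mathbb E[g(a)^4h(a')^4]=\rho\,\mathbb E(gh)^4+(1-\rho)\,\mathbb Eg^4\,\mathbb Eh^4\ge1+(3-5\rho)V\ge1.\qquad∎$$

### A.2 Freezing a few coordinates

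A *$p$-random* subset of $[m]$ contains each element independently with probability $p$.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $L\ge1$ and $0<\eta\le1/2$. Let $\mathcal D\subseteq2^{[m]}$ be closed under subsets and contain a $3/5$-random set with probability at least $e^{-L}$. Then there is $G\subseteq[m]$ with $|G|\le(L/\eta)^{C_0}$ such that $\Pr[S\setminus G\in\mathcal D]\ge1-\eta$ for a $1/2$-random set $S$.*

*Proof.* We construct a function supported on $\mathcal D$ that essentially depends on few coordinates.

*Step 1: partly revealed sets.* For $t\in[0,1/2]$, draw $\sigma\in\{0,1,*\}^m$ with independent coordinates, where
$$\Pr[\sigma_i=0]=\frac25+\frac t{10},\qquad\Pr[\sigma_i=1]=\frac t2,\qquad\Pr[\sigma_i=*]=\frac{3(1-t)}5 .$$
Form $S$ by taking each $i$ with $\sigma_i=1$, and each $i$ with $\sigma_i=*$ independently with probability $5/6$. For every $t$, the set $S$ is $1/2$-random.

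For a function $u$ of $S$, let $\bar u(\sigma)$ be its average when $S$ is formed from $\sigma$. This average does not depend on $t$. Call $\sigma$ *safe* if $\{i:\sigma_i\ne0\}\in\mathcal D$.

Put $r=41/20$. Consider a non-negative function $u$ of one coordinate, with values $a-d$ when the coordinate is absent and $a+d$ when it is present. Then $\bar u(*)=a+2d/3$. The variable $\bar u$ has mean $a$, is at most $2a$, and has variance $(1-\frac59\Pr[\sigma_i=*])d^2\le\frac56d^2$. Since $\frac56(r-1)2^{r-2}\le\frac{11}{12}$, Lemma 1 gives
$$\mathbb E\,\bar u^{\,r}\le\big(a^2+\tfrac{11}{12}d^2\big)^{r/2}. \tag{2}$$
For $u\ge0$ on $2^{[m]}$, define
$$M_t(u)=\mathbb E\big[\mathbf 1_{\sigma\text{ safe}}\,\bar u(\sigma)^r\big].$$
Lemma 2, with $B=2$ and $\kappa=5/6$, gives $M_t(u)\le\|u\|_2^r$.

*Step 2: an extremal function.* By compactness, we can choose $t\in[0,1/2]$ and $u\ge0$ with $\|u\|_2=1$ that maximize $e^{-4Lt}M_t(u)$. Write $M=M_t(u)$.

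The choice $t=0$, $u=1$ has value at least $e^{-L}$. Every choice with $t=1/2$ has value at most $e^{-2L}$. So $M>0$ and $t<1/2$, and maximality gives
$$M_t(g)\le M\|g\|_2^r\quad\text{for all }g\ge0,\qquad\qquad\frac{\partial}{\partial t}M_t(u)\le4LM. \tag{3}$$
Moreover, $u$ vanishes outside $\mathcal D$. Indeed, a safe $\sigma$ produces only sets in $\mathcal D$, so $M_t(u\mathbf 1_{\mathcal D})=M$, and (3) forces $\|u\mathbf 1_{\mathcal D}\|_2=1$.

*Step 3: the total pivotal weight is small.* Fix $i$ and the other coordinates $\sigma_{-i}$. Call $\sigma_{-i}$ *free* if all three values of $\sigma_i$ make $\sigma$ safe, and *pivotal* if only $\sigma_i=0$ does. In the remaining case, no value does. Let $\bar u_0,\bar u_1,\bar u_*$ be the three values of $\bar u$, and define
$$b_i=M^{-1}\,\mathbb E\big[\mathbf 1_{\sigma_{-i}\text{ pivotal}}\,\bar u_0^{\,r}\big].$$

Differentiate the product distribution of $\sigma$ one coordinate at a time. A free $\sigma_{-i}$ contributes $\frac35\big(\frac16\bar u_0^{\,r}+\frac56\bar u_1^{\,r}-\bar u_*^{\,r}\big)$. This is non-negative by convexity, since $\bar u_*=\frac16\bar u_0+\frac56\bar u_1$. A pivotal $\sigma_{-i}$ contributes $\bar u_0^{\,r}/10$. By (3),
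$$\sum_ib_i\le40L. \tag{4}$$

*Step 4: coordinates of small weight hardly affect $u$.* Fix $i$. Write $u=a+d$ when $i\in S$ and $u=a-d$ otherwise, where the functions $a$ and $d$ do not depend on coordinate $i$. Put
$$e_i=\|d\|_2,\qquad v=|d|,\qquad g=\big(a^2+\tfrac{11}{12}d^2\big)^{1/2}.$$
Then $\|g\|_2^2=1-e_i^2/12$. The averages $\bar a,\bar d,\bar v,\bar g$ depend only on $\sigma_{-i}$. Convexity of the Euclidean norm gives $\bar g\ge(\bar a^2+\frac{11}{12}\bar d^{\,2})^{1/2}\ge\bar a$.

If $\sigma_{-i}$ is free, (2) gives $\mathbb E_{\sigma_i}\bar u^{\,r}\le\bar g^{\,r}$. If it is pivotal, we use $\bar u_0=\bar a-\bar d$ and convexity to get
$$\bar u_0^{\,r}\le\bar a^{\,r}+r\,\bar u_0^{\,r-1}|\bar d|\le\bar g^{\,r}+r\,\bar u_0^{\,r-1}\bar v .$$
We sum these bounds, then apply Hölder's inequality and (3):
$$\begin{aligned}
M&\le M_t(g)+r\,\mathbb E\big[\mathbf 1_{\sigma_{-i}\text{ pivotal},\ \sigma_i=0}\ \bar u_0^{\,r-1}\bar v\big]\\
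&\le M_t(g)+r\,(b_iM)^{1-1/r}M_t(v)^{1/r}\\
&\le M\big(1-e_i^2/12+r\,b_i^{1-1/r}e_i\big).
\end{aligned}$$
The last line also uses $\|g\|_2^r\le\|g\|_2^2$. Hence $e_i\le12r\,b_i^{1-1/r}$, and so
$$e_i^2\le625\,b_i^{1+1/41}. \tag{5}$$

*Step 5: conclusion.* Let $\theta=(\eta/(25000L))^{41}$ and $G=\{i:b_i>\theta\}$. By (4), $|G|\le40L/\theta$. Since $L/\eta\ge2$, this is at most $(L/\eta)^{C_0}$ for an absolute constant $C_0$. By (4) and (5), $\sum_{i\notin G}e_i^2\le\eta$.

Let $h=\mathbb E[u\mid S\cap G]$. The Poincaré inequality on the cube, applied to the coordinates outside $G$, gives $\|u-h\|_2^2\le\sum_{i\notin G}e_i^2$. Thus $\|h\|_2^2\ge1-\eta$.

Since $u$ vanishes outside $\mathcal D$, and $S\in\mathcal D$ implies $S\setminus G\in\mathcal D$, the Cauchy–Schwarz inequality gives
$$h^2\le\mathbb E[u^2\mid S\cap G]\cdot\Pr[S\setminus G\in\mathcal D].$$
Taking expectations yields $1-\eta\le\Pr[S\setminus G\in\mathcal D]$. ∎

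### A.3 Proof of Proposition 4

If $x$ is not good, put $G(x,y)=\emptyset$. Now fix a good $x$. Let $Y$ be the set of tuples $y$ such that a $3/5$-random set of slots belongs to $\mathcal D(x,y)$ with probability less than $e^{-L}=\delta^4\eta^3$.

Draw $y\sim\mu^k$ and a $3/5$-random set $S'$ of slots. Obtain $y'$ from $y$ by resampling the slots outside $S'$. If the set of all slots belongs to $\mathcal D(x,y')$, then $S'\in\mathcal D(x,y)$, because $\mathrm{Box}(x,y,S')=\mathrm{Box}(x,y',S')$. Lemma 3 therefore gives
$$\big(\mu^k(Y)\,\delta\big)^4\le\Pr[y\in Y,\ S'\in\mathcal D(x,y)]\le\mu^k(Y)\,\delta^4\eta^3 .$$
Hence $\mu^k(Y)\le\eta$.

For $y\in Y$, put $G(x,y)=\emptyset$. For $y\notin Y$, apply Lemma 4 to $\mathcal D(x,y)$, and let $G(x,y)$ consist of the attributes of the resulting slots. Removing all the slots of these attributes removes at least the slots required by the lemma. The total probability of failure is at most $2\eta$. ∎

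### A.4 Proof of Proposition 5

*The coupling.* Draw independently $x\sim\nu$, two tuples $y,y'\sim\mu^k$, and a uniformly random set $S$ of slots. Start with $x'=x$. For each $i\notin J$ that has a slot in $S$, choose one such slot $(j,i)$ uniformly at random, and overwrite
$$x_i'\leftarrow y_i^j,\qquad y_i'^{\,j}\leftarrow x_i .$$
Given $S$ and the chosen slots, $(x',y')$ has distribution $\nu\otimes\mu^k$. So $(x',y',S)$ has the same distribution as $(x,y,S)$.

The instance $x'$ is obtained from $x$ by keeping each coordinate outside $J$ with probability $\rho=2^{-k}$ and resampling it otherwise. By Lemma 3,
$$\Pr[\,x,x'\text{ are good and }f(x)\ne f(x')\,]\ge(\beta_0\beta_1)^4. \tag{6}$$

*Disjoint cores force equal classes.* Write $G=G(x,y)$ and $G'=G(x',y')$. Suppose that $G\cap G'\subseteq J$. We claim that $\mathrm{Box}(x,y,S-G)$ and $\mathrm{Box}(x',y',S-G')$ intersect.

It suffices to check each attribute $i$ with $x_i\ne x_i'$. Such an attribute lies outside $J$ and has a chosen slot. If $i\notin G$, both boxes allow the value $x_i'$. Otherwise $i\notin G'$, and both allow $x_i$. This proves the claim.

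If $f$ is constant on both boxes, it follows that $f(x)=f(x')$. Proposition 4 and (6) now give
$$(\beta_0\beta_1)^4\le4\eta+\sum_{i\notin J}\Pr[i\in G\cap G']. \tag{7}$$

*The two pairs are weakly correlated.* We check the hypotheses of Lemma 2 for $A_i=(x_i,y_i^1,\dots,y_i^k)$ and $A_i'=(x_i',y_i'^{\,1},\dots,y_i'^{\,k})$. The pairs $(A_i,A_i')$ are independent. For $i\in J$, the variables $A_i$ and $A_i'$ are independent of each other, so the hypotheses hold trivially.

Let $i\notin J$, $u\ge0$ and $W=\mathbb E[u(A_i)\mid A_i']$. The variable $A_i'$ is independent of whether a slot was chosen, and of which one. So, at $A_i'=(v_0,\dots,v_k)$,
$$W=\rho\,\mathbb E[u\mid x_i=v_0]+\frac{1-\rho}k\sum_{j=1}^k\mathbb E[u\mid x_i=v_j,\ y_i^j=v_0].$$
Each conditioning event has probability at least $\alpha^2$. Hence $W\le\alpha^{-2}\,\mathbb EW$.

To bound the variance, use the orthogonal (Efron–Stein) decomposition
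$$u-\mathbb Eu=g(x_i)+\sum_jh_j(y_i^j)+\sum_jw_j(x_i,y_i^j)+\cdots,$$
in which each component has mean zero in each of its arguments. The omitted components involve at least two of the $y_i^j$, so they contribute nothing to $W$. Therefore
$$W-\mathbb EW=\Big(\rho g+\frac{1-\rho}k\sum_jh_j\Big)(v_0)+\frac{1-\rho}k\sum_jg(v_j)+\frac{1-\rho}k\sum_jw_j(v_j,v_0).$$
These $2k+1$ terms are orthogonal. Put $\omega=(1-\rho)^2/k$. Applying the Cauchy–Schwarz inequality to the first term, we get
$$\operatorname{Var}W\le(\rho^2+\omega)\Big(\|g\|_2^2+\sum_j\|h_j\|_2^2\Big)+\omega\|g\|_2^2+\frac\omega k\sum_j\|w_j\|_2^2\le(\rho^2+2\omega)\operatorname{Var}u .$$
The factor $\kappa=\rho^2+2\omega$ is at most $\min(3/4,\,3/k)$. Using the first bound for $k\le8$ and the second for $k\ge9$ gives $\kappa\le(k+1)^{-1/8}$.

Put $s=1/(32\chi)$, $r=2+s$ and $B=\alpha^{-2}$. Since $1+s\le e^s\le\alpha^{-2s}$, we have
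$$(r-1)B^{r-2}\le\alpha^{-4s}\le(k+1)^{1/8}.$$
So Lemma 2 applies.

*Cores rarely meet.* For $i\notin J$, let $F_i$ be the indicator of $i\in G(x,y)$, viewed as a function of $A$. Let $\tau_i=\mathbb EF_i\le\tau$. By Hölder's inequality and Lemma 2,
$$\Pr[i\in G\cap G']=\mathbb E\big[F_i(A')\,\mathbb E[F_i(A)\mid A']\big]\le\tau_i^{1-1/r}\tau_i^{1/2}\le\tau_i\,\tau^{1/(160\chi)},$$
because $1/2-1/r=s/(2r)\ge s/5$. Finally, $\sum_i\tau_i\le\mathbb E|G|\le K$. Substituting in (7) completes the proof. ∎

### A.5 Proof of Proposition 1

Take $\eta=(\varepsilon/3)^8/5$, let $L$ and $K$ be as in Proposition 4, and put $\tau=(\eta/K)^{160\chi}$. Build the tree described in Section 4.

At each leaf, Proposition 5 gives $\min(\beta_0,\beta_1)^8\le5\eta$, so $\min(\beta_0,\beta_1)\le\varepsilon/3$. The probability that $x$ is good and that the tree disagrees with $f$ on $x$ is thus at most $\varepsilon/3$.

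Let $i_v$ be the attribute queried at an internal node $v$. No attribute is queried twice on a path, so
$$\tau\sum_v\Pr[x\text{ reaches }v]\le\sum_v\Pr[x\text{ reaches }v,\ i_v\in G(x,y)]\le\mathbb E|G(x,y)|\le K .$$
The expected length of the path of $x$ is therefore at most $K/\tau$.

Cut the tree at depth $\lfloor3K/(\tau\varepsilon)\rfloor$, label the new leaves arbitrarily, and call the result $T$. By Markov's inequality, the cut affects a set of instances of probability at most $\varepsilon/3$. Together with (1), this bounds the probability in the statement by $\eta+2\varepsilon/3\le\varepsilon$.

It remains to bound the depth. Put $H=k\log N/\varepsilon\ge2$. The quantities $1/\eta$, $L=4k\ln N+7\ln(1/\eta)$ and $K$ are all at most $H^{O(1)}$, with absolute constants. Hence $3K/(\tau\varepsilon)\le H^{C\chi}$ for an absolute constant $C$. ∎

### A.6 Proof of Proposition 2

Take all the literals true of $x$ that bear on the attributes queried on its path. They form an abductive explanation for $x$ given $T$, which covers a set of probability at least $\alpha^d$.

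Take $k$ disjoint groups of $\lceil\alpha^{-d}\ln(k/\varepsilon)\rceil$ references. Each group misses this set with probability at most $\varepsilon/k$. A union bound concludes. ∎

### A.7 Proof of Proposition 3

Let $T$ be given by Proposition 1. For $\gamma$ in the symmetry group, put $T_\gamma(x)=T(\gamma x)$, and let $h$ be the average of the $T_\gamma$. Put
$$w_c(x)=\mathbf 1_{f(x)=c}\,\Pr_R[x\text{ is $k$-anchored in }R].$$
The functions $w_0$ and $w_1$ are invariant under the group. So every $T_\gamma$ satisfies the conclusion of Proposition 1, and
$$\mathbb E[w_0h+w_1(1-h)]\le\varepsilon. \tag{8}$$

Let $x,x'\sim\mu$ be independent. Let $z$ agree with $x$ on the attributes that $T_\gamma$ queries on $x$, and with $x'$ elsewhere. Then $z\sim\mu$ and $T_\gamma(z)=T_\gamma(x)$. Also, $T_{\gamma'}(z)=T_{\gamma'}(x')$ unless the path of $T_\gamma$ on $x$ and the path of $T_{\gamma'}$ on $x'$ share an attribute. So $\operatorname{Cov}(T_\gamma,T_{\gamma'})$ is at most the probability that they share one.

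For a uniformly random $\gamma'$, transitivity implies that the second path queries each given attribute with probability at most $D/n$. Averaging over $\gamma$ and $\gamma'$ gives $\operatorname{Var}h\le D^2/n$.

Replacing $h$ by $\mathbb Eh$ therefore changes the left side of (8) by at most $D/\sqrt n$. The resulting quantity is a convex combination of $\mathbb Ew_0$ and $\mathbb Ew_1$, so it is at least their minimum. ∎

### A.8 Proof of Proposition 6

Write $m=q^b$ for the number of blocks.

*Part 1.* We bound from below the probability that $k$ fresh references are all covered by one abductive explanation for $x$.

If $x$ is positive, choose a block on which it contains only ones. With probability $q^{-kb}$, so do the $k$ references, and this block provides the explanation.

Suppose that $x$ is negative, and let $d_\ell\ge1$ be its number of zeros in block $\ell$. A given attribute equals 1 in at least one of the $k$ references with probability $p=1-(1-1/q)^k$. If every block has an attribute equal to 0 in $x$ and in all $k$ references, these attributes provide the explanation. This happens with probability
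$$\prod_{\ell=1}^m\big(1-p^{d_\ell}\big)\ge\exp\Big(-\frac{Z(x)}{1-p}\Big),\qquad\text{where } Z(x)=\sum_{\ell=1}^mp^{d_\ell}.$$
Define $Z$ by the same formula on all instances. Then
$$\mathbb EZ=q^b\big(1/q+(1-1/q)p\big)^b=\lambda^b.$$
By Markov's inequality, $Z(x)\le2\lambda^b/\varepsilon$ except with probability $\varepsilon/2$. For every such $x$, positive or negative, the $k$ references succeed with probability at least
$$\pi_b=\min\Big\{q^{-kb},\ \exp\Big(-\frac{2\lambda^b}{\varepsilon(1-p)}\Big)\Big\}.$$
Take $N_b=k\lceil\ln(2/\varepsilon)/\pi_b\rceil$ and split the references into groups of $k$. All the groups fail with probability at most $\varepsilon/2$. Moreover, $N_b\to\infty$, and $\log N_b=O(\lambda^b)$ because $\lambda>1$.

*Part 2.* Consider a tree of depth at most $m/2$, and reveal a whole block the first time one of its attributes is queried. At most $m/2$ blocks are revealed. Each newly revealed block contains only ones with probability $1/m$. So, with probability at least $1/2$, none of them does.

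Given any such outcome, $f_b(x)=0$ with probability $(1-1/m)^{m'}$, where $m'\in[m/2,m]$ is the number of unrevealed blocks. This probability lies in $[1/4,e^{-1/2}]$, so either label is wrong with conditional probability at least $1/4$. The tree therefore errs with probability at least $1/8$. ∎
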